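# Optimal testing for interactions in functional analysis of variance with an unknown design

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether a regression function of $d$ continuous factors has interactions of order greater than $q$, where $1\le q<d$. The case $q=1$ is the test of additivity. The errors are sub-Gaussian with unknown law. The design is random, with an unknown density that is only assumed to be bounded above and below. The effects of order at most $q$ have Hölder smoothness $s_0$. Under the alternative, the remaining interaction is separated from zero in $L^2$ and lies in a Besov ball $B^s_{p,\infty}$ with $sp>d$.

We prove that the minimax separation rate is $n^{-\kappa+o(1)}$, where
$$\kappa=\min\Big\{\frac{2s''}{4s''+d},\ \frac{s_0}{q}\Big\},\qquad s''=\min\Big\{s,\ s-\frac d{2p}+\frac d4\Big\}.$$
The first term is the white noise exponent. The second is a cost of not knowing the design, and no test avoids it. It is present even for standard Gaussian errors, a nearly uniform design and a specified polynomial interaction. A wavelet test that uses $s_0$ and an upper bound on $s$ attains the exponent $\kappa$. The lower bound rests on the Erdős–Lovász–Spencer independence of homomorphism densities.

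KEYWORDS: Additivity; Besov Spaces; Functional Analysis of Variance; Homomorphism Densities; Minimax Hypothesis Testing; Random Design; Wavelets.

## 1. INTRODUCTION

In a balanced analysis of variance, interactions are orthogonal to lower order effects and can be tested without any assumption on them. Abramovich *et al.* (2004) used this orthogonality in a white noise version of functional analysis of variance (FANOVA). It allowed them to transfer the minimax theory of Ingster (1993), Spokoiny (1996) and Lepski & Spokoiny (1999) to main effects and interactions. They suggested an extension to several continuous factors, which Abramovich, De Feis & Sapatinas (2009) carried out for additivity in white noise. They also asked whether optimality survives when the observations are irregularly placed and must be binned or interpolated.

We study this question for continuous factors. Suppose that one observes independent, identically distributed pairs
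$$Y_i=f(X_i)+\gamma(X_i)+\xi_i,\qquad X_i\in[0,1]^d,\quad i=1,\dots,n, \tag{1}$$
where $f$ collects the effects of order at most $q$ and $\gamma$ is the remaining interaction. The density $g$ of $X_i$ is unknown and need not be smooth. Orthogonality is then lost, and fine oscillations of $f$ can combine with those of $g$ to imitate an interaction.

Estimation in such models was studied by Stone (1994) and Huang (1998). Tests of additivity have been developed for regular designs (Eubank *et al.*, 1995) and for smooth design densities (e.g., Gozalo & Linton, 2001; Sperlich *et al.*, 2002). To our knowledge, the minimax rate of testing under an unknown rough design has not been determined.

The closest lower bounds concern estimation of functionals. Robins *et al.* (2009) used priors that couple the oscillations of different nuisance functions. Aronow & Lopatto (2026) found the minimax exponent for variance estimation under a rough design by matching moments of fixed order, and Hou & Li (2026) studied treatment effects under such designs. We borrow the general strategy of coupled priors and moment matching from this literature.

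In those problems, observations share a nuisance value when they are close in the covariate space, so the analysis is local. In (1), two distant observations share a nuisance value whenever $q$ of their coordinates nearly agree. Chains of such observations cross the whole cube, and a lower bound must account for all of them together.

Least squares with almost $n$ parameters removes $f$ up to an error of about $n^{-s_0/q}$. One might expect a better procedure to exist. For a *single* nuisance function of $q$ variables, with $s_0\le1$ and $s_0<q/2$, differencing unusually close observations estimates a regression coefficient at the faster rate $n^{-2s_0/(2s_0+q)}$ (see Robins *et al.*, 2008). Our main finding is that no polynomial improvement is possible in (1). An unknown design density effectively lets the nuisance be chosen after the design points have been seen. We derive this from a version of a theorem of Erdős, Lovász & Spencer (1979).

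Section 2 states the hypotheses and assumptions. Section 3 gives the tests and the main results, and Section 4 discusses special cases. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. FORMULATIONS AND DEFINITIONS

### 2.1 Formulation of the hypotheses

Fix integers $1\le q<d$ and constants $B>1$, $L>0$ and $s_0>0$. Let $\mathcal N\subset L^2([0,1]^d)$ be the space of sums of functions of at most $q$ variables. Norms and orthogonality refer to Lebesgue measure unless stated otherwise. We assume:

**(A1)** $B^{-1}\le g\le B$.

**(A2)** $\mathbb E[e^{t\xi_i}\mid X_i]\le e^{t^2/2}$ for all real $t$. The conditional law of the errors is otherwise unknown.

**(A3)** $f(x)=\sum_{|S|=q}f_S(x_S)$, where $x_S=(x_a)_{a\in S}$ and each $f_S$ lies in the Hölder ball of smoothness $s_0$ and radius $L$.

For $1\le p\le\infty$ and $s>d/p$, we test
$$H_0:\gamma\equiv0\qquad\text{versus}\qquad H_1:\gamma\in\mathcal F(\rho),$$
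where
$$\mathcal F(\rho)=\{\gamma\in B^s_{p,\infty}(L):\ \gamma\perp\mathcal N,\ \|\gamma\|_2\ge\rho\}.$$
The orthogonality is the usual identifiability condition. Put
$$s'=s+\frac d2-\frac dp,\qquad s''=\min\Big\{s,\ s-\frac d{2p}+\frac d4\Big\}.$$

### 2.2 Basic definitions

For a test $\phi$, let $\alpha(\phi)$ be the supremum of its rejection probability under $H_0$, and $\beta(\phi,\rho)$ the supremum of its acceptance probability under $H_1$. Both suprema include all $g$, $f$ and error laws satisfying (A1)–(A3). Write
$$\mathcal R_n(\rho)=\inf_\phi\,[\alpha(\phi)+\beta(\phi,\rho)].$$

We call $\kappa$ the *minimax exponent* if $\mathcal R_n(n^{-\kappa+\epsilon})\to0$ and $\mathcal R_n(n^{-\kappa-\epsilon})\to1$ for every small $\epsilon>0$. We call $\rho_n$ the *minimax rate* if $\limsup_n\mathcal R_n(c\rho_n)\to0$ as $c\to\infty$ and $\liminf_n\mathcal R_n(c\rho_n)\to1$ as $c\to0$.

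Constants $c,C$ may change from line to line. They do not depend on $n$ or on the particular distribution in the model.

### 2.3 Wavelet background

Fix an integer $r\ge\max(s,s_0)$. Let $\Pi_j$ be the orthogonal projector onto functions that are polynomials, of degree at most $r$ in each variable, on every dyadic cube of side $2^{-j}$. We use the associated orthonormal multiwavelets $\psi_{jk}$ (Alpert, 1993), placing the scaling functions at level $-1$. The range of $\Pi_j$ is then spanned by the levels below $j$.

The kernel $K_j(x,y)$ of $\Pi_j$ vanishes unless $x$ and $y$ are in the same cube, and
$$|K_j|\le C2^{jd},\qquad \|\psi_{jk}\|_\infty\le C2^{jd/2}. \tag{2}$$
For $\gamma\in B^s_{p,\infty}(L)$ with coefficients $\theta_{jk}$, the standard embedding and approximation inequalities give
$$\|\gamma\|_\infty\le C,\qquad\|\gamma-\Pi_j\gamma\|_p\le C2^{-js},\qquad\|(\theta_{jk})_k\|_{\ell_p}\le C2^{-js'}. \tag{3}$$

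## 3. MAIN RESULTS

### 3.1 Test statistics

Put
$$k_n=\lfloor(n/\log^2n)^{1/q}\rfloor,\qquad\Delta_n=k_n^{-s_0},\qquad v_j=2^{jd/2}/n.$$
Let $\mathcal N_n\subset\mathcal N$ consist of sums of $q$-variate piecewise polynomials, of degree at most $r$ in each variable, on the grid of mesh $1/k_n$.

Split the sample into two halves of size $N=\lfloor n/2\rfloor$. In each half, regress $Y$ on $\mathcal N_n$ by least squares. From the residuals $\hat e_i$ of the first half compute
$$V_{jk}=\frac1N\sum_{i=1}^N\hat e_i\,\psi_{jk}(X_i),$$
and compute $V'_{jk}$ in the same way from the second half.

Let $j_n$ be the largest integer with $2^{j_nd}\le n/\log n$, and let $\lambda_n=n^{-1/2}\log n$. Following Spokoiny (1996), we use a quadratic and a thresholded statistic:
$$T(j)=\sum_{l<j}\sum_kV_{lk}V'_{lk},\qquad Q=\sum_{l<j_n}\sum_k(|V_{lk}|-\lambda_n)_+^2.$$

### 3.2 Minimax tests

**Nonadaptive test.** Choose $j(s)$ with $2^{j(s)}\asymp n^{2/(4s''+d)}$. For $p\ge2$ and a constant $C_*$, define
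$$\phi^*=\mathbf 1\{T(j(s))>C_*(\Delta_n^2+v_{j(s)})\}.$$

**Adaptive test.** With $\mathcal J=\{j\ge0:v_j\le1/\log n\}$, define
$$\phi_n^*=\mathbf 1\Big\{\max_{j\in\mathcal J}\frac{T(j)}{\Delta_n^2+v_j}>\log^2n\quad\text{or}\quad Q>\Delta_n^2\log^2n\Big\}.$$
This test uses $q$, $s_0$ and $r$. It does not use $s$, $p$, $B$ or $L$.

**Theorem 3.1** *Assume (A1)–(A3), $1\le q<d$, $1\le p\le\infty$ and $s>d/p$. The minimax exponent is*
$$\kappa=\min\Big\{\frac{2s''}{4s''+d},\ \frac{s_0}q\Big\}.$$
*More precisely:*

*(i) For $\rho_n=n^{-\kappa}(\log n)^{2+2s_0/q}$, one has $\alpha(\phi_n^*)+\beta(\phi_n^*,\rho_n)\to0$.*

*(ii) For every $\epsilon>0$, one has $\mathcal R_n(n^{-\kappa-\epsilon})\to1$.*

*(iii) If $p\ge2$ and $s_0/q>2s/(4s+d)$, the minimax rate is $n^{-2s/(4s+d)}$. It is attained by $\phi^*$, with $C_*$ chosen for the desired level.*

### 3.3 A specified interaction

The term $s_0/q$ remains when the shape of the interaction is known. Consider
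$$Y_i=f(X_i)+\vartheta\,\gamma(X_i)+\xi_i, \tag{4}$$
where $\gamma$ is known and $\vartheta$ is an unknown real number.

**Theorem 3.2** *Assume (A1)–(A3), and let $\gamma\notin\mathcal N$ be a fixed bounded measurable function.*

*(i) Let $\hat\vartheta$ be the coefficient of $\gamma$ in the least squares regression on $\gamma$ and $\mathcal N_n$. Then $\hat\vartheta-\vartheta=O_P(n^{-1/2}+\Delta_n)$, uniformly over the model.*

*(ii) Suppose that either (a) $\gamma$ is a polynomial, or (b) $d\ge2q$. Let the errors be $N(0,1)$ and independent of the design. If $\vartheta_n=O(n^{-s_0/q-\epsilon})$ for some $\epsilon>0$, there are priors on $(f,g)$, one for $\vartheta=0$ and one for $\vartheta=\vartheta_n$, under which the total variation distance between the laws of the sample tends to zero.*

Together with the parametric lower bound $n^{-1/2}$, this shows that the optimal exponent for estimating $\vartheta$ in cases (a) and (b) is $\min\{1/2,s_0/q\}$. In these cases, uniform root-$n$ estimation is possible if $s_0>q/2$ and impossible if $s_0<q/2$.

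**Remark 3.1** The loss is caused by not knowing $g$. Suppose that $g$ is known and $p\ge2$. Take an orthonormal basis $\{\psi\}$ of $\operatorname{range}(\Pi_j)\cap\mathcal N^\perp$, and average $Y_i\psi(X_i)/g(X_i)$ over each half of the sample. The two resulting vectors have covariance at most $CI/n$. Since $\Pi_j$ preserves $\mathcal N$, their inner product has mean $\|\Pi_j\gamma\|_2^2$ and variance at most $C(\|\gamma\|_2^2/n+v_j^2)$. This gives the rate $n^{-2s/(4s+d)}$ for every $s_0>0$.

**Remark 3.2** The lower bounds apply to all tests, including those that first bin or interpolate the data. They hold for every fixed $B>1$, however close to one.

**Remark 3.3** The lower bound for the first term of $\kappa$ uses binary responses, which (A2) permits. We do not claim that this term is optimal at every smoothness when the error law is known. The lower bound for the second term holds with known Gaussian errors.

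## 4. EXAMPLES

### 4.1 Additivity in two factors

The extension proposed by Abramovich *et al.* (2004) has $d=2$ and $q=1$. For $p\ge2$, Theorem 3.1 gives
$$\kappa=\min\{s/(2s+1),\ s_0\}.$$
The white noise exponent therefore survives exactly when $s_0\ge s/(2s+1)$.

Here Theorem 3.2 applies to every bounded nonadditive $\gamma$. For example, the coefficient of the difference-in-differences regressor $\mathbf 1\{x_1>1/2,\,x_2>1/2\}$ has optimal estimation exponent $\min\{1/2,s_0\}$.

### 4.2 Components of equal smoothness

Let $p=\infty$ and $s_0=s$. The white noise exponent survives exactly when $q\le2s+d/2$. Additivity can thus be tested at the white noise rate in every dimension and at every smoothness. For the highest order interaction, $q=d-1$, the exponent drops to $s/(d-1)$ as soon as $d>4s+2$.

## 5. CONCLUDING REMARKS AND POSSIBLE EXTENSIONS

Under (A1)–(A3), the white noise exponent is attainable precisely when the approximation error $n^{-s_0/q}$ of the lower order effects does not exceed the white noise rate. Otherwise that approximation error determines the exponent.

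Outside case (iii) of Theorem 3.1, we have not determined the subpolynomial factor in the rate. The logarithms in the adaptive test have not been optimised. A sharper lower bound along our lines would need a quantitative form of Lemma A.4.

Two further problems remain open. One is the dependence of the exponent on the smoothness of $g$. The other concerns null models containing only some of the effects of order $q$. The single-nuisance example in Section 1 shows that the answer can then be different.

## APPENDIX

### A.1 Upper bounds

Write $\|a\|_N^2=N^{-1}\sum a_i^2$ and $\|w\|_g^2=\int w^2g$. We identify functions with their vectors of values at the design points. Let $H$ be the least squares projector in the first half of the sample, and put $R=I-H$. Primes refer to the second half.

Let $P_0$ denote integration on $[0,1]$, and $P_1$ the projector onto univariate piecewise polynomials of degree $r$ and mesh $1/k_n$. The Lebesgue projector onto $\mathcal N_n$ is
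$$\Pi=\sum_{|S|\le q}\ \bigotimes_{a\in S}(P_1-P_0)\bigotimes_{a\notin S}P_0.$$
It is bounded on $L^\infty$ uniformly in $n$, and its kernel is at most $Ck_n^q$ on the diagonal. Hence the vector $b(x)$ formed by an $L^2(g)$-orthonormal basis of $\mathcal N_n$ satisfies $|b(x)|^2\le Ck_n^q$.

Let $\mathcal E$ be the event that both of the following hold:

- $N^{-1}\sum_i b(X_i)b(X_i)^\top\succeq I/2$;
- for every $j$ with $2^{jd}\le n^2$, each dyadic cube of side $2^{-j}$ contains at most $C(N2^{-jd}+\log n)$ points.

The matrix Chernoff inequality (Tropp, 2012) bounds the failure probability of the first condition by $\dim(\mathcal N_n)\exp\{-N/(8\sup_x|b(x)|^2)\}$. Bernstein's inequality and a union bound handle the second. Thus $P(\mathcal E)\to1$ uniformly.

On $\mathcal E$, (2) and the Cauchy–Schwarz inequality within cubes give
$$\Big\|\frac1N\sum_ia_iK_j(X_i,\cdot)\Big\|_2^2\le C\Big(1+\frac{2^{jd}\log n}{n}\Big)\|a\|_N^2. \tag{5}$$

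Let $f_0$ be the $L^2(g)$ projection of $\gamma$ onto $\mathcal N_n$, and put $w=\gamma-f_0$. Then
$$\|w\|_2+\|gw\|_2\le C\|\gamma\|_2,\qquad\langle gw,\gamma\rangle=\|w\|_g^2\ge B^{-1}\operatorname{dist}(\gamma,\mathcal N)^2. \tag{6}$$

**Lemma A.1** *Suppose $\|\gamma\|_\infty\le C$. For each $\epsilon\in(0,1)$ there is $A$ such that $w_1=w\mathbf 1\{|w|\le A\}$ satisfies $\|w-w_1\|_2^2\le\epsilon\|\gamma\|_2^2$. Moreover,*
$$\hat e=w_1+z+R\xi,$$
*where $z$ is a function of the first half of the design and, for large $n$,*
$$\mathbb E[\|z\|_N^2\mathbf 1_{\mathcal E}]\le C(\epsilon\|\gamma\|_2^2+\Delta_n^2).$$

PROOF. We use the perturbation argument of Meyers (1963). The normal equations can be written as
$$f_0=\Pi((1-g/B)f_0)+\Pi(g\gamma)/B,\qquad\|1-g/B\|_\infty\le1-B^{-2}.$$
By Riesz–Thorin interpolation, the norm of $\Pi$ on $L^{2+\iota}$ tends to one as $\iota\downarrow0$, uniformly in $n$. For some fixed $\iota>0$, therefore, $\|w\|_{2+\iota}\le C\|\gamma\|_{2+\iota}$. Consequently
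$$\|w-w_1\|_2^2\le A^{-\iota}\|w\|_{2+\iota}^{2+\iota}\le CA^{-\iota}\|\gamma\|_2^2.$$

Since $R\gamma=Rw$, we have $z=(w-w_1)+Rf-Hw$. Piecewise polynomial approximation gives $\|Rf\|_N\le C\Delta_n$. The vector $b(X)w(X)$ has mean zero, so
$$\mathbb E[\|Hw\|_N^2\mathbf 1_{\mathcal E}]\le2\,\mathbb E\Big|\frac1N\sum_ib(X_i)w(X_i)\Big|^2\le\frac{Ck_n^q}{N}\|\gamma\|_2^2.$$
As $k_n^q/N\to0$, the result follows. ∎

**Lemma A.2** *Suppose $\|\gamma\|_\infty\le C$. For each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$ and all $j\in\mathcal J$,*
$$\mathbb E\Big[\big|T(j)-\|\Pi_j(gw)\|_2^2\big|\,\mathbf 1_{\mathcal E\cap\mathcal E'}\Big]\le\epsilon\|\gamma\|_2^2+C_\epsilon(\Delta_n^2+v_j).$$

PROOF. Put
$$U(a,a')=N^{-2}\sum_{i,i'}K_j(X_i,X'_{i'})a_ia'_{i'},$$
so that $T(j)=U(\hat e,\hat e')$. Expand this by Lemma A.1.

*The leading term.* The two-sample U-statistic $U(w_1,w_1)$ has mean $\|\Pi_j(gw_1)\|_2^2$, which is within $C\sqrt\epsilon\|\gamma\|_2^2$ of $\|\Pi_j(gw)\|_2^2$. Its variance is at most $C(A^2\|\gamma\|_2^2/n+A^4v_j^2)$.

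*The other terms without noise.* If $a$ and $a'$ depend only on their own halves, then
$$\mathbb E|U(a,a')|\le C(\mathbb E\|a\|_N^2)^{1/2}(\mathbb E\|a'\|_N^2)^{1/2}.$$
This follows from the Cauchy–Schwarz inequality with weights $|K_j|$, independence of the halves, and $\int|K_j(x,y)|\,dy\le C$. Apply it to $w_1$, $z\mathbf 1_{\mathcal E}$ and $z'\mathbf 1_{\mathcal E'}$. The three terms contribute at most
$$C(\|\gamma\|_2+\Delta_n)(\sqrt\epsilon\|\gamma\|_2+\Delta_n).$$

*The terms with noise.* Given the design, the errors are independent and centred, with variances at most one. Since $R$ and $R'$ are contractions, $\mathbb EU(R\xi,R'\xi')^2\le Cv_j^2$. For $a=(w_1+z)\mathbf 1_{\mathcal E}$, (5) gives
$$\mathbb EU(a,R'\xi')^2\le C(n^{-1}+v_j^2\log n)\,\mathbb E\|a\|_N^2\le Cv_j(\|\gamma\|_2^2+\Delta_n^2).$$
The symmetric term satisfies the same bound.

Add these estimates, use $n^{-1}\le v_j$ and $2xy\le\epsilon x^2+y^2/\epsilon$, and rename $\epsilon$. ∎

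PROOF OF THEOREM 3.1(i). Let $\mu$ be the vector of wavelet coefficients of $gw$ at levels below $j_n$. On those levels write $V=\mu+u+\Xi$, where
$$\Xi_{lk}=\frac1N\sum_i\psi_{lk}(X_i)(w_1+R\xi)_i-\langle gw_1,\psi_{lk}\rangle.$$
By (5) and Lemma A.1,
$$\mathbb E[|u|^2\mathbf 1_{\mathcal E}]\le C(\epsilon\|\gamma\|_2^2+\Delta_n^2).$$
Bernstein's inequality and (2) control the part of $\Xi$ involving $w_1$. On $\mathcal E$, each coordinate of the noise part is conditionally sub-Gaussian with variance proxy $C/n$. A union bound gives $\|\Xi\|_\infty=O_P(\sqrt{\log n/n})$. Hence $\|\Xi\|_\infty\le\lambda_n$ with probability tending to one.

Note that $\sqrt Q$ is the Euclidean distance from $V$ to the cube of half-width $\lambda_n$. Under $H_0$ we have $\mu=0$, so $Q=O_P(\Delta_n^2)$. Lemma A.2, Markov's inequality and $|\mathcal J|=O(\log n)$ now give $\alpha(\phi_n^*)\to0$.

Let $\gamma\in\mathcal F(\rho_n)$ and $j=j(s)$, which belongs to $\mathcal J$ for large $n$. We have $(\Delta_n^2+v_j)\log^2n=o(\rho_n^2)$, and $\epsilon$ above is arbitrary. Therefore, uniformly and on the event of acceptance,
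$$\|\Pi_j(gw)\|_2=o_P(\|\gamma\|_2),\qquad|\mu-\bar\mu|=o_P(\|\gamma\|_2), \tag{7}$$
where $\bar\mu$ is $\mu$ with its coordinates clipped to $[-2\lambda_n,2\lambda_n]$.

If $p\ge2$, then (3) and (6) give
$$\|\Pi_j(gw)\|_2\ge B^{-1}\|\gamma\|_2-C2^{-js}. \tag{8}$$
Since $2^{-js}=o(\rho_n)$, (7) shows that acceptance has vanishing probability.

If $p<2$, then $s',s''>d/2$ and $j<j_n$. Split $\langle gw,\gamma\rangle$ into the levels below $j$, those from $j$ to $j_n-1$, and the rest. By (3), (6) and Hölder's inequality,
$$B^{-1}\|\gamma\|_2^2\le\|\gamma\|_2\big(\|\Pi_j(gw)\|_2+|\mu-\bar\mu|+C2^{-j_ns'}\big)+C\lambda_n^{2/p-1}\|\gamma\|_2^{2-2/p}2^{-js'}.$$
Here we used $\|\bar\mu\|_{p/(p-1)}\le\|\bar\mu\|_\infty^{2/p-1}|\bar\mu|^{2-2/p}$. Now
$$2^{-j_ns'}=o(n^{-1/2}),\qquad\lambda_n^{2-p}2^{-js'p}\asymp v_j(\log n)^{2-p}=o(\rho_n^2).$$
On acceptance, the right-hand side above is thus $o_P(\|\gamma\|_2^2)$. Acceptance again has vanishing probability. ∎

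PROOF OF THE UPPER BOUND IN THEOREM 3.1(iii). For $j=j(s)$ we have $\Delta_n^2=o(v_j)$ and $v_j\asymp2^{-2js}\asymp n^{-4s/(4s+d)}$. By Lemma A.2 and Markov's inequality, the limiting level is as small as desired when $C_*$ is large. For the power, use (8) and Lemma A.2, taking first $\epsilon$ small and then $\rho^2/v_j$ large. ∎

PROOF OF THEOREM 3.2(i). Lemma A.1 also holds with $N=n$. Apply it with $f=0$, and use (6) and Chebyshev's inequality for $\|w_1\|_n^2$. Since $\epsilon$ is arbitrary, $\|R\gamma\|_n\ge c>0$ with probability tending to one. On that event,
$$\hat\vartheta-\vartheta=\frac{\langle R\gamma,Rf\rangle_n+\langle R\gamma,\xi\rangle_n}{\|R\gamma\|_n^2}=O_P(\Delta_n+n^{-1/2}).\qquad∎$$

### A.2 Interpolating an interaction at the design points

We turn to Theorem 3.2(ii). The first step shows that an element of $\mathcal N$, chosen after seeing the design, can reproduce $\gamma$ at every design point.

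In case (a), put $\chi(x)=x$ and $\ell=\deg\gamma$. In case (b), rescale so that $|\gamma|\le1$, and put $\chi=\gamma$ and $\ell=1$. Fix $\eta>0$ and an integer $K>1/\eta$. Let
$$M=\lceil n^{(1+\eta)/q}\rceil,\qquad h=1/M,\qquad\text{so that}\quad nh^q\le n^{-\eta}.$$

Choose a smooth $\Lambda\ge0$, vanishing outside $(-1,1)$, with $\sum_{k\in\mathbb Z}\Lambda(\cdot-k)=1$. A *site* is a pair $u=(S,k)$ with $|S|=q$ and $k\in\{0,\dots,M\}^S$. Its *slab* is the set where $|Mx_a-k_a|<1$ for all $a\in S$, and its *colour* is $(S,k\bmod2)$. Almost every point lies in exactly one slab of each colour. Define
$$\Lambda_u(x)=\prod_{a\in S}\Lambda(Mx_a-k_a),\qquad\Phi_u(x)=\big(x_S^\nu\Lambda_u(x)\big)_{|\nu|\le q-1}\in\mathbb R^{m},$$
where $m$ is the number of these multi-indices $\nu$. For each $S$, the functions $\Lambda_{(S,k)}$ sum to one.

A *pattern* on a finite nonempty set of points is a family of partitions of that set, one for each colour. Its *vertices* are the pairs (colour, block). It is *connected* if any two points are joined by a chain in which consecutive points share a block. An *isomorphism* is a bijection of point sets that preserves the partition of each colour.

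The slabs define a pattern on the design points, whose vertices are the occupied sites. This pattern splits into connected components.

**Lemma A.3** *To every connected pattern $G$ with at most $K$ points, and every vertex $u$ of $G$, one can assign an $\mathbb R^m$-valued polynomial $F_{G,u}((z_i)_{i\in G})$ of degree at most $\ell$, as follows.*

1. *The assignment does not depend on $n$ and commutes with isomorphisms.*
2. *Uniformly over $g\le B$, with probability tending to one, every component $G$ of the design has at most $K$ points and satisfies*
$$\sum_{u\in G}F_{G,u}(\chi(X_G))\cdot\Phi_u(X_i)=\gamma(X_i),\qquad i\in G. \tag{9}$$

*Here $\chi(X_G)=(\chi(X_i))_{i\in G}$.*

PROOF. *Step 1: the patterns that occur.* A component with more than $K$ points contains a connected set of $K+1$ points. The expected number of such sets is at most $Cn(nh^q)^K\to0$.

Consider a connected pattern with $v\le K$ points. For each coordinate $a$, link two points if they share a block whose colour $(S,\cdot)$ has $a\in S$. Call the resulting equivalence classes the *$a$-classes*. In any realisation of the pattern, the $a$-th coordinates within an $a$-class differ by at most $2Kh$.

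Order the points so that each point after the first shares a block with an earlier one. Call a point *fresh* if it is the first member of its $a$-class for some $a$, and *exceptional* otherwise. Call the pattern *good* if some such ordering has at most $q-1$ exceptional points in case (a), or none in case (b).

Let $c_i$ count the coordinates $a$ for which $i$ is not first in its $a$-class. Integrating successively, the probability that $X_1,\dots,X_v$ realise the ordered pattern is at most $Ch^{c_2+\dots+c_v}$. We have $c_i\ge q$ for $i\ge2$, and $c_i=d$ at exceptional points.

If the pattern is not good, then in both cases
$$c_2+\dots+c_v\ge q(v-1)+q.$$
Its expected number of occurrences is therefore at most $C(nh^q)^v\to0$. There are finitely many patterns, so all components are good with probability tending to one.

*Step 2: interpolation on a good pattern.* For each fresh point choose a class of which it is the first member. The indicators of these classes, evaluated at the fresh points, form a unitriangular matrix. Any values at the fresh points can therefore be matched by a combination of class indicators, with coefficients linear in those values. In case (b), this interpolates $\gamma$ at all the points.

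In case (a), let $y_1,\dots,y_t$ be the positions of the exceptional points, so that $t\le q-1$. We use a Newton expansion, as in Kergin (1980). Write
$$\gamma(x)=\gamma(y_1)+\sum_a(x_a-y_{1a})\gamma_a(x,y_1)$$
with polynomial $\gamma_a$. Expand each $\gamma_a$ at $y_2$, and continue. This yields
$$\gamma(x)=R_0(x)+\sum_{a_1,\dots,a_t}\gamma_{a_1\dots a_t}(x)\prod_{l=1}^t(x_{a_l}-y_{l,a_l}),$$
where $R_0$ has degree less than $t$ in $x$, and $R_0=0$ if $t=0$. Every summand is a polynomial of total degree at most $\ell$ in $(x,y_1,\dots,y_t)$.

Replace each $\gamma_{a_1\dots a_t}$ by the combination of class indicators that agrees with it at the fresh points. The identity remains true at the fresh points. It also remains true at the exceptional points, since all the products vanish there.

The constant one is a sum of class indicators. In both cases, therefore, $\gamma(X_i)$ is a combination of terms
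$$X_i^\nu\,\mathbf 1\{i\in\mathcal A\},\qquad|\nu|\le q-1,$$
where $\mathcal A$ is an $a$-class for some $a$. The coefficients do not depend on $i$, and are polynomials of degree at most $\ell$ in $\chi(X_G)$.

For each term choose $S$ of size $q$ containing $a$ and the support of $\nu$. Every block of colour $(S,\cdot)$ lies within one $a$-class. Summing $\Lambda_u(X_i)$ over the vertices of these colours whose blocks lie in $\mathcal A$ gives exactly $\mathbf 1\{i\in\mathcal A\}$. This proves (9).

*Step 3: symmetry.* The construction uses only the pattern. Perform it for one representative of each good isomorphism class, and average over all isomorphisms from that representative to $G$. Averaging preserves (9). For the other patterns put $F_{G,u}=0$. ∎

### A.3 Independence of pattern densities

The interpolant in (9) depends on the design, so it cannot serve directly as a regression function. The next lemma lets us reproduce its effect with a prior.

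Fix an integer $J$. A *decorated pattern* $\tau=(G,e,l)$ has a multi-index $e_i$ at each point and a multi-index $l_u$ at each vertex. Their dimensions are those of $\chi$ and $\Phi_u$, respectively. Let $\mathcal T$ contain one representative of each isomorphism class of connected decorated patterns with
$$|G|\le K,\qquad\sum_i|e_i|\le J,\qquad\sum_u|l_u|\le J.$$

A *block model* $W$ with a finite label set $\Omega$ consists of:

- a real number $P_e(\omega)$ for each $|e|\le J$ and each tuple $\omega$ of labels, one label per colour;
- a vector $\zeta_c(o)\in\mathbb R^m$ for each colour $c$ and each label $o\in\Omega$.

Give the vertices of $G$ independent uniform labels $\sigma_u$. Let $\sigma(i)$ be the tuple of labels of the vertices containing $i$. For $u$ of colour $c$, write $\zeta_u=\zeta_c(\sigma_u)$. Define
$$D(\tau,W)=\mathbb E\Big[\prod_iP_{e_i}(\sigma(i))\prod_u\zeta_u^{\,l_u}\Big].$$

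The following lemma adapts the theorem of Erdős, Lovász & Spencer (1979) on densities of connected graphs. The proof uses the standard additivity and linear independence of homomorphism counts (see Lovász, 2012).

**Lemma A.4** *For some $\Omega$, the polynomial map $W\mapsto(D(\tau,W))_{\tau\in\mathcal T}$ has a surjective derivative on a dense open set.*

PROOF. Let $\hom(\tau,W)$ be the sum over labellings in place of the average. For fixed $\Omega$, this only rescales the coordinates of the map.

First, no nontrivial combination $\sum_\tau c_\tau\hom(\tau,W)$ vanishes for all $\Omega$ and $W$. Among the patterns with $c_\tau\ne0$, choose $\tau$ with the most vertices, and label these vertices injectively. The corresponding monomial in the parameters determines $\tau$ up to isomorphism. A labelled pattern producing the same monomial must have at least as many vertices. If its coefficient is nonzero, its labelling is therefore injective within each colour, and it is isomorphic to $\tau$. So this monomial does not cancel.

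Next, the ranges of the derivatives of $(\hom(\tau,\cdot))_\tau$, over all $\Omega$ and $W$, together span $\mathbb R^{\mathcal T}$. Otherwise a nontrivial combination would be constant in $W$ for every $\Omega$. It vanishes when all $P_e=0$, so it would vanish identically.

Choose finitely many models whose derivative ranges span $\mathbb R^{\mathcal T}$. Form the disjoint union of their label sets, and set $P_e=0$ on tuples that mix labels from different models. Since each $\tau$ is connected, $\hom(\tau,\cdot)$ is additive under this operation. The derivative at the union is therefore surjective. Some maximal minor of the Jacobian is thus a nonzero polynomial, and it is nonzero on a dense open set. ∎

### A.4 Lower bounds

PROOF OF THEOREM 3.2(ii). Choose $\eta$ with $\eta(s_0/q+\ell)<\epsilon$, and put
$$\delta=n^{-\eta},\qquad a_n=ch^{s_0},\qquad t_n=\frac{\vartheta_n}{a_n\delta^\ell}\longrightarrow0.$$
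Here $c$ is small enough that $a_n\sum_u\zeta_u\cdot\Phi_u$ satisfies (A3) whenever all $|\zeta_u|\le1$. Such a $c$ exists because the supports have bounded overlap and derivatives of order $j$ of $\Phi_u$ are $O(h^{-j})$. Fix $J$ so large that
$$n(\delta^{J+1}+a_n^{J+1})\to0. \tag{10}$$

*Step 1: two block models.* Take $\Omega$ from Lemma A.4, and $\epsilon_0\in(0,1)$ with $(1+\epsilon_0)/(1-\epsilon_0)\le B$. Let $\mathcal U$ be the nonempty open set of models satisfying
$$\max_\omega\sum_e|P_e(\omega)-\mathbf 1\{e=0\}|<\epsilon_0,\qquad\max_{c,o}|\zeta_c(o)|<1.$$
Choose $W^1\in\mathcal U$ at which the derivative is surjective. The image of $\mathcal U$ then contains a ball around $(D(\tau,W^1))_\tau$, and this ball does not depend on $n$.

Put $P(\omega;z)=\sum_eP_e(\omega)z^e$ and
$$Z_W(G,l;z)=\mathbb E_W\Big[\prod_iP(\sigma(i);z_i)\prod_u\zeta_u^{\,l_u}\Big].$$
The coefficient of $\prod_iz_i^{e_i}$ in this polynomial is $D((G,e,l),W)$. Compare it with
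$$\widetilde Z(G,l;z)=\mathbb E_{W^1}\Big[\prod_iP(\sigma(i);z_i)\prod_u\big(\zeta_u+t_n\delta^\ell F_{G,u}(z/\delta)\big)^{l_u}\Big].$$

Since $\deg F_{G,u}\le\ell$, the coefficients of $\delta^\ell F_{G,u}(z/\delta)$ are bounded uniformly in $n$. The coefficients of $\widetilde Z$ therefore differ from those of $Z_{W^1}$ by $O(|t_n|)$. By part 1 of Lemma A.3, each depends only on the isomorphism class of $(G,e,l)$.

For large $n$, those indexed by $\mathcal T$ thus form a point of the ball above. Choose $W^0\in\mathcal U$ realising that point. Then, for connected $G$ with $|G|\le K$, $\sum_u|l_u|\le J$ and $\|z\|_\infty\le\delta$,
$$Z_{W^0}(G,l;z)=\widetilde Z(G,l;z)+O(\delta^{J+1}). \tag{11}$$

*Step 2: the priors.* Given $W\in\{W^0,W^1\}$ and a labelling $\sigma$ of all sites, let $\sigma(x)$ be the tuple of labels of the slabs containing $x$. Define
$$I_\sigma=\int P(\sigma(x);\delta\chi(x))\,dx,\qquad g_\sigma(x)=\frac{P(\sigma(x);\delta\chi(x))}{I_\sigma},\qquad f_\sigma=a_n\sum_u\zeta_u\cdot\Phi_u.$$
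Every labelling satisfies (A1) and (A3). Give $\sigma$ prior probability proportional to $I_\sigma^n$. Use $W^0$ with $\vartheta=0$, and $W^1$ with $\vartheta=\vartheta_n$.

This weighting cancels the normalising constants. The joint density of $\sigma$ and the design is proportional to
$$\prod_{i=1}^nP(\sigma(X_i);\delta\chi(X_i)). \tag{12}$$

*Step 3: the laws of the design.* Let $\mathcal G$ be the event in Lemma A.3. Given $\sigma$, the design points are independent with density at most $B$. Hence $P(\mathcal G)\to1$ under both priors.

Summing (12) over $\sigma$ shows that the density of the design is proportional to
$$\prod_GZ_W(G,0;\delta\chi(X_G)),$$
where the product runs over the components. On $\mathcal G$, each factor is at least $(1-\epsilon_0)^K$. Also $\widetilde Z(G,0;\cdot)=Z_{W^1}(G,0;\cdot)$. By (10) and (11), the ratio of the two products tends to one uniformly on $\mathcal G$.

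The two laws conditioned on $\mathcal G$ are therefore at total variation distance $o(1)$. So are the unconditioned laws of the design.

*Step 4: the laws of the responses.* Fix a design in $\mathcal G$. By (12), the labels in different components are conditionally independent, and so are the responses. Within a component $G$, the conditional moments of $(\zeta_u)$ are the ratios $Z_W(G,l;z)/Z_W(G,0;z)$ at $z=\delta\chi(X_G)$.

Under the first prior, $Y_G=a_nU^0+\xi_G$, where
$$U_i^0=\sum_{u\in G}\zeta_u\cdot\Phi_u(X_i).$$
Under the second, (9) gives $Y_G=a_nU^1+\xi_G$, where
$$U_i^1=\sum_{u\in G}\big(\zeta_u+t_n\delta^\ell F_{G,u}(\chi(X_G))\big)\cdot\Phi_u(X_i).$$
Both vectors are uniformly bounded and have dimension at most $K$. By (11), their conditional moments up to order $J$ differ by $O(\delta^{J+1})$.

For the standard Gaussian density $\varphi$ and bounded $U$, Taylor's formula gives
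$$\Big\|\varphi(\cdot-a_nU)-\sum_{|\nu|\le J}\frac{(-a_nU)^\nu}{\nu!}\partial^\nu\varphi\Big\|_1\le Ca_n^{J+1}.$$
The two conditional laws of $Y_G$ are thus at total variation distance $O(\delta^{J+1}+a_n^{J+1})$. Summing over at most $n$ components gives $o(1)$ by (10), uniformly on $\mathcal G$. With Step 3, this proves the theorem. ∎

PROOF OF THEOREM 3.1(ii) AND OF THE LOWER BOUND IN (iii). The polynomial $\gamma_0(x)=\prod_{a=1}^{q+1}(x_a-1/2)$ is orthogonal to $\mathcal N$. For $\rho_n=n^{-s_0/q-\epsilon}$ and large $n$, the function $\rho_n\gamma_0/\|\gamma_0\|_2$ belongs to $\mathcal F(\rho_n)$. Theorem 3.2(ii) gives $\mathcal R_n(\rho_n)\to1$.

The other term follows from Ingster's (1993) second moment argument. Take $g=1$ and $f=0$, and let $Y\in\{-1,1\}$ have conditional mean $\gamma(X)$. Hoeffding's lemma gives (A2).

Choose an even $j$ with $2^j\asymp n^{2/(4s''+d)}$. Let $\Psi$ be a tensor product of smooth functions, each supported in $(0,1)$ with integral zero, normalised so that $\|\Psi\|_2=1$. Divide the $2^{jd}$ dyadic cubes into $m_j$ equal groups, where $m_j=2^{jd}$ if $p\ge2$ and $m_j=2^{jd/2}$ if $p<2$.

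Independently in each group, choose a cube and a sign uniformly at random. Place on that cube the bump
$$\pm a\,2^{jd/2}\Psi(2^jx-k),\qquad a^2=c\,v_j/m_j,\quad0<c\le1.$$
The sum $\gamma$ of these bumps is orthogonal to $\mathcal N$. It satisfies $\|\gamma\|_2^2=cv_j$ and $\|\gamma\|_\infty\to0$. Its Besov norm is at most $Ca\,m_j^{1/p}2^{js'}\le C\sqrt c$, which is below $L$ for small $c$.

For an independent copy $\gamma'$, the second moment of the likelihood ratio against $\gamma=0$ is
$$\mathbb E(1+\langle\gamma,\gamma'\rangle)^n\le\big(1+m_j2^{-jd}(\cosh(na^2)-1)\big)^{m_j}\le e^{c^2}.$$
Hence $\mathcal R_n(\sqrt{cv_j})\ge1-\tfrac12\sqrt{e^{c^2}-1}$ for large $n$. Since $v_j\asymp n^{-4s''/(4s''+d)}$ and $c$ can be arbitrarily small, both assertions follow. ∎
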